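# A Sharp Threshold for $k$-means Cost Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost oracle stores a point set so that the $k$-means cost of any set of centers can be estimated later. For $n$ points in a general metric space, known oracles of size $\widetilde O(n)$ approximate the individual distances and lose a factor of about $\log^2 n$. We show that the right factor is exactly $25$. There is an $\widetilde O(n)$-bit oracle that is $(25+\epsilon)$-approximate for all center sets simultaneously, whereas the factor $25-\epsilon$ requires $n^{1+1/\mathrm{poly}(\log\log n)}$ bits. For $k$-median the threshold is $5$. The construction also yields a graph with $\widetilde O(n)$ edges that preserves the cost of every center set up to a constant. If the queries are fixed in advance, the threshold for weighted $k$-means drops to $4$, and centers can be inserted and deleted in polylogarithmic time.

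## 1 Introduction

The $k$-means cost of a set of centers is the sum of the squared distances from the data points to their nearest centers. Many clustering algorithms spend most of their time evaluating it. For example, $k$-means++ [AV07] updates it after each new center, and its local search variant [LS19] does so for each attempted swap.

Liang, Sarkhel, Song, Yin, Yin and Zhuo [LSS+22] isolate this work in a data structure. It preprocesses $n$ points in $\mathbb R^d$, after which one can insert a center, delete a center, or estimate the cost in $\widetilde O(n)$ time. The structure rests on the Johnson–Lindenstrauss lemma [JL84], which supplies a summary of size $\widetilde O(n)$ that is accurate for *all* center sets at once. This matters because an algorithm chooses each center set after seeing the earlier answers. They close by suggesting lower bounds as a direction for further work.

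We ask how accurate such a summary can be when the data is not Euclidean. In a general metric, approximating all distances within a factor $c$ takes $n^{1+\Theta(1/c)}$ bits [Mat96, TZ05]. An oracle of size $\widetilde O(n)$ that works through distances therefore has error $(\log n/\log\log n)^2$. Coresets [FL11, CSS21] are much more accurate, but they need the distances from $\widetilde O(k)$ points to all $n$ possible centers. This is quadratic for large $k$. To our knowledge, no constant-factor summary of nearly linear size that is valid for all center sets was known.

In this paper, we show that such a summary exists in every metric, and we determine its best possible accuracy. The obstacle is that there are $2^n$ center sets, and some of them can be tailored to fool any small sample. We remove it by rounding each center set to a family of cells, in a way that makes the description length of the family proportional to the cost it certifies. The rounding stretches distances by a factor of $5$. Our lower bound shows that no encoding of nearly linear size avoids this factor.

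### 1.1 Our Results

We treat any constant power $z\ge1$ of the distance, so $z=1$ is $k$-median and $z=2$ is $k$-means. Points may have weights, and the number of centers is unrestricted.

**Theorem 1.1** (Informal Version of Theorem 5.1). *Every $n$-point metric can be stored in $\widetilde O(n)$ bits so that the cost of every center set can be estimated within $5^z+\epsilon$ in $\widetilde O(n)$ time. The factor $5^z-\epsilon$ requires $n^{1+1/\mathrm{poly}(\log\log n)}$ bits, even with unit weights and unlimited decoding time.*

At a slightly larger constant, the summary can be a graph.

**Theorem 1.2** (Informal Version of Theorem 5.2). *Every $n$-point metric has a spanner with $\widetilde O(n)$ edges that preserves the cost of every center set within $7^z+\epsilon$.*

Queries that do not depend on the oracle's random choices are provably easier.

**Theorem 1.3** (Informal Version of Theorem 5.3). *For operations fixed in advance, there is a $(2^z+\epsilon)$-approximate oracle with $\widetilde O(n)$ bits and $\widetilde O(1)$ time per operation. For weighted points, any factor below $2^z$ requires $\Omega(n^2)$ bits.*

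The table gives the bounds for $k$-means. All the new oracles use $\widetilde O(n)$ bits, and both lower bounds are unconditional.

| Input | Valid for | Factor | Time per operation | Bits for a smaller constant |
|---|---|---|---|---|
| Euclidean [LSS+22] | all sets | $1+\epsilon$ | $\widetilde O(n)$ | |
| Any metric, via spanners [BS07] | all sets | $O((\frac{\log n}{\log\log n})^2)$ | $\widetilde O(n)$ | |
| Any metric (new) | all sets | $25+\epsilon$ | $\widetilde O(n)$ | $n^{1+1/\mathrm{poly}(\log\log n)}$ |
| Any metric (new) | each set | $4+\epsilon$ | $\widetilde O(1)$ | $\Omega(n^2)$ |
| Euclidean (new) | each set | $2+\epsilon$ | $\widetilde O(1)$ | |
| Any metric, unit weights (new) | each set | $1+\epsilon$ | $\widetilde O(n)$ | |

Preprocessing reads the whole distance matrix. These are results on data structures and compression, and we do not claim a faster algorithm for finding centers.

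## 2 Related Work

**Clustering.** In [DS24, JJLL25], constant-factor Euclidean $k$-means is solved in time close to linear. In [FNRS26], it is solved in nearly linear time on graphs. These algorithms find one good solution. Coresets [FL11, CSS21] and the cost oracles of [CCK18] evaluate many solutions, but they assume access to the distances at query time. Our decoder has no such access.

**Sketching for Metrics and Graphs.** Spanners and distance oracles [BS07, TZ05] preserve every distance. In [CDG06, ABN07], sparse graphs preserve the distances between pairs up to a constant on average. This does not control the cost of a center set, which may be determined by the few distorted pairs. The distinction between "for each" and "for all" guarantees was studied for cuts in [ACK+16]. Sketches of coverage functions appear in [BDF+12].

**Earlier Techniques.** Our cells come from the greedy set cover algorithm [Chv79]. Controlling sampling error by a crude approximation is standard for coresets. Sampling a point inversely to the mass of a ball around it is close to [BCIS05].

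The gadget in our lower bound adapts the Ruzsa–Szemerédi graphs of [FLN+02], which are built from nearly orthogonal directions. Such graphs give lower bounds for matchings [GKK12], hypergraph cut sketches [KKTY21] and load balancing [ABL+25]. Our new step is to stack several gadgets and couple them through modular sums. This controls walks of length three as well as single edges.

**Roadmap.** Section 3 fixes notation and tools. Section 4 describes the two data structures, and Section 5 states the main theorems. Section 6 bounds time and space. Section 7 proves the lower bounds, and Section 8 concludes. Appendix A proves the accuracy guarantees.

## 3 Preliminary

Section 3.1 gives the notation, Section 3.2 defines costs and sketches, and Section 3.3 collects three lemmas.

### 3.1 Notation

An instance is a metric $\mathrm{dist}$ on $P=[n]$, with nonzero distances in $[1,\Delta]$, together with weights $w:P\to\{0,1,\dots,W\}$. A point of weight zero serves only as a possible center. We write $B(p,r)=\{s\in P:\mathrm{dist}(p,s)\le r\}$ and $w(U)=\sum_{p\in U}w(p)$.

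The exponent $z\ge 1$ is a constant, and $\epsilon,\delta\in(0,0.1)$. The notation $\widetilde O$ hides factors polynomial in $1/\epsilon$ and $\log(n\Delta W/\delta)$.

### 3.2 Related Definitions

**Definition 3.1** (Cost). For nonempty $S\subseteq P$ and $r>0$, let
$$\mathrm{cost}(P,S)=\sum_{p\in P}w(p)\,\mathrm{dist}(p,S)^z,\qquad A_S(r)=w(\{p:\mathrm{dist}(p,S)>r\}).$$
An *$\alpha$-estimate* for $S$ is a number between $\mathrm{cost}(P,S)$ and $\alpha\cdot\mathrm{cost}(P,S)$.

**Definition 3.2** (Sketch). A $b$-bit sketch consists of an encoder and a decoder, which may share random bits. The encoder maps an instance to $\{0,1\}^b$. The decoder receives this string and a set $S$, and outputs a number.

- It is a *for-each $\alpha$-sketch* if, for every instance and every nonempty $S$, the output is an $\alpha$-estimate with probability at least $2/3$.
- It is a *for-all $\alpha$-sketch* if, for every instance, with probability at least $2/3$ the outputs are $\alpha$-estimates for all nonempty $S$ simultaneously.

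### 3.3 Useful Lemmas

**Lemma 3.3** (Spanner, [BS07]). *Given a weighted graph with $n$ vertices and $m$ edges, and an integer $t\ge1$, one can find in expected time $O(tm)$ a subgraph with $O(tn^{1+1/t})$ edges that stretches every distance by at most $2t-1$.*

Apply this to the complete graph on $P$ with $t=\lceil\log_2n\rceil$, and round the edge lengths up to powers of two. The result $H_0$ takes $\widetilde O(n)$ bits. Its shortest-path distance satisfies
$$\mathrm{dist}\le \mathrm{dist}_0\le\kappa\cdot \mathrm{dist},\qquad \kappa:=4\lceil\log_2n\rceil .$$

**Lemma 3.4** (Hoeffding and Chernoff bounds). *Let $X$ be a sum of $m$ independent random variables with values in $[0,M]$, and let $\mathbb E[X]\le\mu$. For $a>0$:*

1. $\Pr[|X-\mathbb E X|>a]\le2\exp(-2a^2/(mM^2))$.
2. $\Pr[X<\mathbb EX-a]\le\exp(-a^2/(2M\mu))$.
3. $\Pr[X>2\mu]\le\exp(-\mu/(3M))$.

We use the radii $r_i=(1+\epsilon)^i/8$ for $0\le i<N$, where $N=\widetilde O(1)$ is the least integer with $r_{N-1}\ge n\Delta$. Put $\gamma_0=r_0^z$ and $\gamma_i=r_i^z-r_{i-1}^z$ for $i\ge1$.

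**Lemma 3.5** (Summing over radii). *For every $\lambda>0$,*
$$\sum_i\gamma_iA_S(\lambda r_i)\le\lambda^{-z}\,\mathrm{cost}(P,S).$$
*If $1\le\lambda\le7$, the sum is at least $(\lambda(1+\epsilon))^{-z}\,\mathrm{cost}(P,S)$. Both bounds hold for any metric on $P$ with nonzero distances in $[1,n\Delta]$.*

*Proof.* Let $\Phi(t)=\sum_{i:r_i<t}\gamma_i$. This is the $z$-th power of the largest radius below $t$, or $0$ if there is none. Hence $\Phi(t)\le t^z$ always, and $\Phi(t)\ge(t/(1+\epsilon))^z$ for $1/8<t\le n\Delta$. The sum in the lemma equals $\sum_pw(p)\Phi(\mathrm{dist}(p,S)/\lambda)$. ∎

## 4 Data Structure

Section 4.1 gives the oracle that is correct for all center sets. Section 4.2 gives the faster oracle for fixed queries. Both maintain a center set $S\subseteq P$, which is initially empty.

### 4.1 Cost Oracle

For each radius $r$, we cover the points greedily by *cells* of radius $r$, and we group cells of similar weight into *levels*. At each level, a possible center remembers just one nearby cell, its *hub*. We then sample a few points from each cell and store their $r$-balls.

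A center set is seen only through the cells that it activates. A sample counts as far if its own cell is idle and no point of its ball has an active hub.

**Theorem 4.1** (Cost Oracle). *There is a data structure of $\widetilde O(n)$ bits with the following procedures.*

- *Init$(P,\epsilon,\delta)$ takes expected time $\widetilde O(n^2)$.*
- *Insert$(s)$ and Delete$(s)$ update $S$ in time $O(1)$.*
- *Cost$()$ returns a number in time $\widetilde O(n)$.*

*With probability at least $1-\delta$ over Init, Cost returns a $(5^z+O(\epsilon))$-estimate for all nonempty $S$.*

*Proof.* The structure is Algorithm 1. Lemma 6.2 gives time and space, and Lemma A.5 gives accuracy. ∎

**Algorithm 1** (CostOracle).

*Init.* Build $H_0$. Set $\eta=\epsilon(10\kappa)^{-z}$ and $L=\lceil2\eta^{-2}\ln(8nN/\delta)\rceil$. For each radius $r\in\{r_0,\dots,r_{N-1}\}$:

1. Let $R$ be the set of points of positive weight. While $R\ne\emptyset$, choose $o\in P$ maximizing $w(B(o,r)\cap R)$. Create the cell $c=B(o,r)\cap R$, with anchor $o(c)=o$ and level $\lfloor\log_2w(c)\rfloor$, and remove $c$ from $R$.
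2. Let $P_j$ be the union of the cells of level $j$. For every $j$ and every $s\in P$ with $B(s,r)\cap P_j\neq\emptyset$, fix a point $x_j(s)$ in this intersection. The hub $h_j(s)$ is the cell containing $x_j(s)$.
3. From each cell draw $L$ independent samples, with probabilities proportional to weight. Store the list $B(q,r)$ for each sample $q$.

*Insert, Delete.* Update the indicator vector of $S$.

*Cost.* Compute $\mathrm{dist}_0(p,S)$ for all $p$. For each radius $r$:

4. Call a cell $c$ of level $j$ *active* if $c=h_j(s)$ for some $s\in S$, or if $\mathrm{dist}_0(p,S)\le r$ for some $p\in c$. Otherwise call it *idle*.
5. Call a sample $q$ of an idle cell of level $j$ *exposed* if $h_j(s)$ is idle for every $s\in B(q,r)$.
6. Set $X_r(S)=\sum_{c\text{ idle}}\frac{w(c)}L\cdot(\text{number of exposed samples of }c)$.

Let $F(S)=\sum_i\gamma_iX_{r_i}(S)$, and return $F(S)\cdot(5(1+\epsilon))^z/(1-\epsilon)$.

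### 4.2 Fast Cost Oracle

If $S$ does not depend on the random choices, hubs are unnecessary. We sample balls and count the centers in each one.

**Theorem 4.2** (Fast Cost Oracle). *Choose $\beta$ in one of three ways:*

- *(a) $\beta=2$, for any instance;*
- *(b) $\beta=\sqrt{2+\epsilon}$, if the metric is Euclidean;*
- *(c) $\beta=1$, if all weights are $1$.*

*There is a data structure of $\widetilde O(n)$ bits whose Init takes expected time $\widetilde O(n^2)$, given the distances. Insert, Delete and Cost take worst-case time $\widetilde O(1)$ in cases (a) and (b), and $\widetilde O(n)$ in case (c). For each fixed nonempty $S$, Cost returns a $(\beta^z+O(\epsilon))$-estimate with probability at least $1-\delta$.*

*Proof.* The structure is Algorithm 2. Combine Lemmas 6.4 and A.7. ∎

**Algorithm 2** (FastCostOracle).

*Init.* Set $\eta=\epsilon(\epsilon/10)^z$, $J=\lceil2\epsilon^{-1}\ln(4/\delta)\rceil$ and $L=\lceil2\eta^{-2}\ln(4nNJ/\delta)\rceil$. Make $J$ independent copies of the following. For each radius $r$ and each $q$ of positive weight, independently keep the ball $B(q,r)$ with probability
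$$\pi_r(q)=\min\{1,\;L\,w(q)/w(B(q,\beta r))\}.$$
A kept ball has value $w(q)/\pi_r(q)$. Each point stores the list of kept balls that contain it.

*Insert$(s)$, Delete$(s)$.* Update the number of centers in each kept ball containing $s$. In each copy, maintain the total value $Y_r(S)$ of the kept $r$-balls with no center.

*Cost.* Compute $G(S)=\sum_i\gamma_iY_{r_i}(S)$ in each copy. Return the smallest of these values, multiplied by $((\beta+\epsilon)(1+\epsilon))^z/(1-\epsilon)$.

## 5 Main Result

We now state the three theorems formally.

**Theorem 5.1** (Formal Version of Theorem 1.1). *Fix $z\ge1$ and $\epsilon\in(0,0.1)$.*

1. *There is a for-all $(5^z+\epsilon)$-sketch of $\widetilde O(n)$ bits, with expected encoding time $\widetilde O(n^2)$ and decoding time $\widetilde O(n)$.*
2. *There are constants $K,c>0$ such that, for infinitely many $n$, every for-all $(5^z-\epsilon)$-sketch has at least $n^{1+c/(\log\log n)^K}$ bits. This holds even for unit weights and distances in $\{1,\dots,5\}$.*

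*Proof.* Part 1 is Theorem 4.1 with $\epsilon$ rescaled. Part 2 is Lemma 7.5. ∎

**Theorem 5.2** (Formal Version of Theorem 1.2). *In expected time $\widetilde O(n^2)$ one can build a graph $H$ on $P$ with $\widetilde O(n)$ edges, each as long as the distance between its endpoints, with the following property. With probability at least $1-\delta$, all nonempty $S\subseteq P$ satisfy*
$$\mathrm{cost}(P,S)\le\sum_{p\in P}w(p)\,\mathrm{dist}_H(p,S)^z\le(7^z+\epsilon)\,\mathrm{cost}(P,S).$$

*Proof.* This is Lemma A.6 with $\epsilon$ rescaled. ∎

Thus the cost can be minimized or maximized on $H$, under any constraint on the center set, at the loss of a constant factor. Also, for $z=2$ and any current centers, $k$-means++ sampling on $H$ picks each point with at least $1/(49+\epsilon)$ times its true probability.

**Theorem 5.3** (Formal Version of Theorem 1.3). *There is a for-each $(2^z+\epsilon)$-sketch of $\widetilde O(n)$ bits that supports Insert, Delete and Cost in worst-case time $\widetilde O(1)$. For every $\alpha<2^z$, a for-each $\alpha$-sketch needs $\Omega(n^2)$ bits.*

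*Proof.* Combine Theorem 4.2(a) and Lemma 7.6. ∎

## 6 Running Time and Space

Section 6.1 treats CostOracle and Section 6.2 treats FastCostOracle. All stored weights and values are multiples of $1/L$ and have $\widetilde O(1)$ bits. The coefficients $\gamma_i$ and the final scaling factors may be rounded up by a factor of at most $1+\epsilon$, which affects only the $O(\epsilon)$ terms.

### 6.1 Running Time and Space of CostOracle

The greedy order prevents any ball from containing much of one level.

**Lemma 6.1.** *For every radius $r$, level $j$ and point $s$, we have $w(B(s,r)\cap P_j)<2^{j+1}$.*

*Proof.* When the first cell of level $j$ is created, all of $P_j$ is still in $R$. That cell has weight below $2^{j+1}$, and no ball of radius $r$ meets $R$ in larger weight. ∎

**Lemma 6.2** (Time and space part of Theorem 4.1). *Algorithm 1 can be implemented within the bounds of Theorem 4.1, at the price of conditioning its samples on an event of probability at least $1/2$.*

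*Proof.* There are $\widetilde O(1)$ pairs of a radius and a level. So the cells, hubs and samples take $\widetilde O(n)$ bits, and it remains to bound the lists. Fix $r$, $j$ and $s$. By Lemma 6.1, the expected number of level-$j$ samples whose list contains $s$ is
$$\sum_{c\text{ of level }j}L\,\frac{w(c\cap B(s,r))}{w(c)}\le\frac L{2^j}\,w(P_j\cap B(s,r))\le2L .$$
Summing gives a bound of $\widetilde O(n)$ on the expected total length. We repeat the sampling until the total is at most twice this bound. Each attempt succeeds with probability at least $1/2$.

For one radius, Step 1 takes $O(n^2)$ operations if we update the $n$ residual ball weights whenever a point leaves $R$. Steps 2 and 3 take time $\widetilde O(n^2)$. Cost runs Dijkstra's algorithm once on $H_0$ and scans the stored data. ∎

### 6.2 Running Time and Space of FastCostOracle

**Lemma 6.3.** *In cases (a) and (b) of Theorem 4.2, every point $s$ and radius $r$ satisfy*
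$$\sum_{q\in B(s,r),\,w(q)>0}\frac{w(q)}{w(B(q,\beta r))}\le\frac3\epsilon .$$

*Proof.* In case (a), each $B(q,2r)$ contains $B(s,r)$, so the sum is at most $1$.

In case (b) we use the Caro–Wei argument. Give each $q$ in the sum an independent exponential clock of rate $w(q)$. Select $q$ if its clock is the earliest in $B(q,\beta r)\cap B(s,r)$. The expected number of selected points is at least the sum, and selected points are pairwise more than $\beta r$ apart.

For $t$ points in a Euclidean ball of radius $r$, the squared distances over all unordered pairs add up to at most $t^2r^2$. So $\beta^2t(t-1)/2\le t^2$, which gives $t\le\beta^2/(\beta^2-2)\le3/\epsilon$. ∎

**Lemma 6.4** (Time and space part of Theorem 4.2). *Algorithm 2 can be implemented within the bounds of Theorem 4.2, at the price of conditioning on an event of probability at least $1/2$.*

*Proof.* Consider cases (a) and (b), and fix a copy, a radius and a point. By Lemma 6.3, the point lies in at most $3L/\epsilon$ kept balls in expectation. By Lemma 3.4(3), the number exceeds $6L/\epsilon$ with probability at most $e^{-L}\le1/(4nNJ)$. We resample until none of these $nNJ$ events occurs. Every list then has length $\widetilde O(1)$, which bounds both the update time and the space.

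In case (c), the expected total list length for one copy and radius is $\sum_q\pi_r(q)|B(q,r)|\le nL$. We resample until the overall length is at most $2nLNJ$.

In all cases, one attempt takes time $\widetilde O(n^2)$. ∎

## 7 Lower Bound

We build a family of bipartite graphs between *clients* and *sites*. Any short sketch must confuse two of them, and we find a set of sites that distinguishes the two. In one graph almost every client is adjacent to this set. In the other, almost every client is at distance at least $5$ from it.

Section 7.1 defines the family, Section 7.2 finds the two graphs, and Section 7.3 constructs the set. Section 7.4 completes the proof. Section 7.5 treats for-each sketches.

### 7.1 Hard Instances

**Parameters.** Fix a small constant $\theta\in(0,0.1)$ and put
$$m=\lceil1/\theta\rceil,\qquad K=\lceil m\ln(1/\theta)\rceil,\qquad Q=\lceil8Km/\theta\rceil .$$
Let $T$ be a large power of two. For $j=K,K-1,\dots,1$, define in turn:

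- $T_j$, the least power of two that is at least $T\,|V_{j+1}|\cdots|V_K|$, so that $T_K=T$;
- $d_j=\lceil4Q^2\ln(mT_j)\rceil$;
- $V_j=(\mathbb Z_{Qd_j})^{d_j}$.

Note that $T_l$ divides $T_j$ whenever $l\ge j$.

A *direction of layer $j$* is a pair $i=(g,a)\in\mathbb Z_{T_j}\times\mathbb Z_m$. Give each direction of layer $j$ a vector $u_i\in\{\pm1\}^{d_j}$ such that
$$|\langle u_i,u_{i'}\rangle|\le d_j/Q\qquad\text{for } i\ne i'.$$
Such vectors exist. For random vectors, each pair fails with probability at most $2e^{-d_j/(2Q^2)}\le2(mT_j)^{-2}$, and there are fewer than $(mT_j)^2/2$ pairs.

For $y\in V_j$, let $\ell_i(y)=\langle u_i,y\rangle\bmod Qd_j$, viewed in $\{0,\dots,Qd_j-1\}$. We write $\|\cdot\|$ for the cyclic distance to $0$ modulo $Qd_j$. If $y$ is uniform, so is $\ell_i(y)$.

**Definition 7.1** (Clients, sites and targets). The clients are the elements of $V=V_1\times\dots\times V_K$. The sites of layer $j$ are the triples $(j,v,t)$ with $v\in V$ and $0\le t<Q$.

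Let $i$ be a direction of layer $j$. If $\ell_i(v_j)<d_j$, the *$i$-target* of $(j,v,t)$ is the client obtained from $v$ by adding $tu_i$ to its $j$-th coordinate. Otherwise the site has no $i$-target.

**Lemma 7.2.** *Let $i$ be a direction of layer $j$.*

1. *Every client $x$ is the $i$-target of some site $s_i(x)$ of layer $j$.*
2. *If $x$ is the $i'$-target of $(j,v,t)$ and $i'\ne i$, then $\|\ell_i(x_j)-\ell_i(v_j)\|<d_j$.*

*Proof.* For part 1, take $t=\lfloor\ell_i(x_j)/d_j\rfloor$ and obtain $v$ by subtracting $tu_i$ from the $j$-th coordinate of $x$. Since $\langle u_i,u_i\rangle=d_j$, we get $\ell_i(v_j)=\ell_i(x_j)-td_j\in[0,d_j)$.

For part 2, the difference is $t\langle u_i,u_{i'}\rangle$, whose absolute value is at most $(Q-1)d_j/Q$. ∎

**Hidden tables.** An instance is indexed by $\sigma=(\sigma_1,\dots,\sigma_K)$, where
$$\sigma_l:\mathbb Z_{T_l}\times V_1\times\dots\times V_l\to\mathbb Z_m$$
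is an arbitrary table. We abbreviate $\sigma_l(g\bmod T_l,x_1,\dots,x_l)$ to $\sigma_l(g,x)$. By the choice of $T_l$, table $l$ has $D_l\ge T|V|$ entries.

**The graph.** Suppose a site of layer $j$ has $i$-target $x$, where $i=(g,a)$. The graph $G_\sigma$ joins the site to $x$ by an edge *of direction $i$* exactly when
$$a+\sum_{l\ge j}\sigma_l(g,x)=0\quad\text{in }\mathbb Z_m. \tag{1}$$
There are no other edges. Parallel edges of different directions are allowed.

**The metric.** The point set $P$ consists of all sites and $\rho=\lceil KQ/\theta\rceil$ copies of each client. Every copy has the same neighbors as its client, and all weights are $1$. The distance is the minimum of $5$ and the graph distance. We write $\mathrm{cost}_\sigma$ for the resulting cost.

There are $n=(KQ+\rho)|V|$ points, and at most $\theta\rho|V|$ of them are sites. The graph is bipartite, so the distance between a site and a client is $1$, $3$ or $5$.

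### 7.2 Two Instances with the Same Sketch

Given $\sigma$, $\tau$ and $g\in\mathbb Z_{T_1}$, define the hybrid sums
$$\phi_j(x)=\sum_{l<j}\tau_l(g,x)+\sum_{l\ge j}\sigma_l(g,x),\qquad j=1,\dots,K+1 .$$
Call a client $x$ *good* if $\phi_{K+1}(x)\ne0$ and $\phi_j(x)=0$ for some $j\le K$.

**Lemma 7.3.** *Let $\mathcal F$ contain at least a $2^{-b}$ fraction of all $\sigma$, where $b\le\theta^2T|V|/K$. Then there are $\sigma,\tau\in\mathcal F$ and $g\in\mathbb Z_{T_1}$ for which at least a $1-4\theta$ fraction of the clients are good.*

*Proof.* Let $\sigma$ be uniform in $\mathcal F$. Write $\mathsf H$ for entropy in bits, and $\sigma_{-l}$ for all tables other than $\sigma_l$. Then
$$\mathsf H(\sigma_l\mid\sigma_{-l})=\mathsf H(\sigma)-\mathsf H(\sigma_{-l})\ge D_l\log_2m-b .$$
A uniform pair $(g,x)$ addresses a uniform entry of table $l$. By subadditivity of entropy, the average of $\mathsf H(\sigma_l(g,x)\mid\sigma_{-l})$ over $(g,x)$ is therefore at least $\log_2m-b/D_l$.

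For fixed $(g,x)$, let $Z_{g,x}=(\sigma_l(g,x))_{l\le K}\in\mathbb Z_m^K$. The chain rule, together with the fact that conditioning reduces entropy, gives
$$\mathsf H(Z_{g,x})\ge\sum_l\mathsf H(\sigma_l(g,x)\mid\sigma_{-l}).$$
So the divergence $K\log_2m-\mathsf H(Z_{g,x})$ from the uniform distribution averages at most $Kb/(T|V|)\le\theta^2$. By the inequalities of Pinsker and Jensen, the total variation distance of $Z_{g,x}$ from uniform averages at most $\theta$.

Let $\tau$ be an independent copy of $\sigma$. On average over $(g,x)$, the $2K$ symbols $\sigma_l(g,x),\tau_l(g,x)$ are within total variation distance $2\theta$ of uniform.

Suppose these symbols were exactly uniform. Then $\phi_{K+1}$ would be uniform. Given the symbols of $\tau$, the differences $\phi_j-\phi_{j+1}=\sigma_j(g,x)-\tau_j(g,x)$ would be independent and uniform. Hence $\phi_1,\dots,\phi_{K+1}$ would be independent and uniform, and $x$ would fail to be good with probability at most
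$$1/m+(1-1/m)^K\le2\theta .$$
Under the true distribution of $(\sigma,\tau,g,x)$, this probability is at most $4\theta$. Some choice of $\sigma,\tau,g$ does at least as well as the average. ∎

### 7.3 A Separating Center Set

Fix $\sigma,\tau,g$ as in Lemma 7.3. For a client $x$, define a direction of layer $j$ by
$$i_j(x)=\Big(g\bmod T_j,\ \sum_{l<j}\tau_l(g,x)\Big).$$
It depends only on $x_1,\dots,x_{j-1}$. Condition (1) now has a simple form:

$(\ast)$ A site whose $i_j(x)$-target is $x$ has an edge of that direction in $G_\sigma$ if and only if $\phi_j(x)=0$. It has one in $G_\tau$ if and only if $\phi_{K+1}(x)=0$.

So the $K$ layers reach $K$ nearly independent sets of clients in $G_\sigma$, while in $G_\tau$ they all reach the same small set. Let
$$S=\{\,s_{i_j(x)}(x)\ :\ 1\le j\le K,\ x\text{ is good}\,\}.$$

**Lemma 7.4.** *In $G_\sigma$, at least a $1-4\theta$ fraction of the clients are adjacent to $S$. In $G_\tau$, at most a $5\theta$ fraction are within distance $3$ of $S$.*

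*Proof.* By $(\ast)$, every good client is adjacent to $S$ in $G_\sigma$.

For the second claim, define the band
$$\mathcal B=\{x\in V:\ \|\ell_i(x_j)\|<4d_j\text{ for some layer }j\text{ and some }i\in\{g\bmod T_j\}\times\mathbb Z_m\}.$$
It contains at most a fraction $Km\cdot8/Q\le\theta$ of the clients. It suffices to show that a client within distance $3$ of $S$ in $G_\tau$ lies in $\mathcal B$ or is not good.

Take $s\in S$ of layer $j$. Write $s=s_i(y)$, where $y$ is good and $i=i_j(y)$.

*One step.* Let $x$ be a neighbor of $s$ in $G_\tau$. Since $\phi_{K+1}(y)\ne0$, the site $s$ has no edge of direction $i$, by $(\ast)$. So $x$ is its target in another direction. Since $s$ has an $i$-target, Lemma 7.2(2) gives
$$\|\ell_i(x_j)\|<2d_j .$$
Thus $x\in\mathcal B$. Also, $x$ agrees with $y$ outside coordinate $j$.

*Three steps.* Continue the walk from $x$ through a site $s'$ to a client $x'$. If $s'$ is not in layer $j$, then $x'_j=x_j$, and so $x'\in\mathcal B$.

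Otherwise write $s'=(j,v,t)$. Then $x'$ agrees with $y$ outside coordinate $j$, so $i_j(x')=i$. We claim that $\|\ell_i(v_j)\|<3d_j$. If the edge $s'x$ has direction $i$, this follows from the definition of a target. If not, it follows from Lemma 7.2(2) and the bound on $\|\ell_i(x_j)\|$. Two cases remain.

- If the edge $s'x'$ has direction $i$, then $\phi_{K+1}(x')=0$ by $(\ast)$. So $x'$ is not good.
- If it has another direction, Lemma 7.2(2) gives $\|\ell_i(x'_j)\|<4d_j$. So $x'\in\mathcal B$.

Walks through copies of clients project to walks in $G_\tau$, so making copies does not affect the conclusion. ∎

### 7.4 Space Lower Bound for All Center Sets

**Lemma 7.5** (Lower bound part of Theorem 5.1). *If $\theta$ is small enough in terms of $z$ and $\epsilon$, every for-all $(5^z-\epsilon)$-sketch for these instances has $n^{1+\Omega(1/(\log\log n)^K)}$ bits.*

*Proof.* Suppose the sketch has $b$ bits, where $b+1\le\theta^2T|V|/K$. Fix its random bits so that it is correct on all center sets for at least half of the instances. Among these instances, there is a family $\mathcal F$ of density at least $2^{-b-1}$ that shares one encoding.

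Apply Lemmas 7.3 and 7.4 to $\mathcal F$. All distances are at most $5$, and there are at most $\theta\rho|V|$ sites. Therefore
$$\mathrm{cost}_\sigma(P,S)\le(1+5\theta\cdot5^z)\,\rho|V|,\qquad \mathrm{cost}_\tau(P,S)\ge(1-5\theta)\,5^z\rho|V| .$$
The decoder gives the same answer on both instances. Its approximation factor is thus at least $5^z(1-5\theta)/(1+5^{z+1}\theta)$, which exceeds $5^z-\epsilon$ for small $\theta$. This contradiction shows that $b=\Omega(T|V|)=\Omega(Tn)$.

It remains to compare $T$ with $n$. Put $\lambda=\ln T$. We have
$$\ln|V_j|=d_j\ln(Qd_j)=O(\ln T_j\cdot\ln\ln T_j).$$
Downward induction on $j$ gives $\ln T_j=O(\lambda(\ln\lambda)^{K-j})$, and hence $\ln n=O(\lambda(\ln\lambda)^K)$. Also $n\ge|V_K|\ge T$, so $\ln\lambda\le\ln\ln n$. It follows that $\lambda=\Omega(\ln n/(\ln\ln n)^K)$. Letting $T$ range over the large powers of two gives infinitely many $n$. ∎

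### 7.5 Space Lower Bound for a Fixed Center Set

**Lemma 7.6.** *For $\alpha<2^z$, every for-each $\alpha$-sketch has $\Omega(n^2)$ bits.*

*Proof.* Let $M\in\{0,1\}^{t\times t}$. Take points $p_1,\dots,p_t$ of weight $1$ and $s_1,\dots,s_t$ of weight $0$. Set $\mathrm{dist}(p_i,s_j)=1+M_{ij}$, and let all other distances be $2$. This is a metric.

The center set $\{p_{i'}:i'\ne i\}\cup\{s_j\}$ has cost $(1+M_{ij})^z$. So the sketch recovers any requested entry of $M$ with probability at least $2/3$. By the one-way communication lower bound for the index problem [KNR99], this requires $\Omega(t^2)$ bits. ∎

## 8 Conclusion

We have determined how accurately a summary of size $\widetilde O(n)$ can describe the clustering costs of a general weighted metric. The factor is $5^z$ when all center sets must be handled at once, and $2^z$ when the center set is fixed in advance. For unit weights the gap is wider still, $5^z$ against $1$.

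Three questions remain open. Our for-all oracle answers a query in $\widetilde O(n)$ time, and we do not know whether polylogarithmic time per operation is possible at a constant factor. The best factor for a sparse graph lies between $5^z$ and $7^z$. Finally, Theorem 5.1 excludes size $n\cdot\mathrm{polylog}(n)$ below $5^z$, but it does not exclude size $n^{1+o(1)}$.

## Appendix

**Roadmap.** Section A.1 relates the idle cells to the far points. Section A.2 shows that the samples are accurate for every possible family of idle cells. Sections A.3, A.4 and A.5 prove the guarantees of CostOracle, the sparse graph and FastCostOracle.

## A Correctness

### A.1 Idle Cells and Far Points

Fix a radius $r$. Every cell lies in an $r$-ball, so its diameter is at most $2r$.

**Definition A.1** (Interior). For a family $\mathcal I$ of cells of level $j$, let
$$U(\mathcal I)=\Big\{p\in\bigcup_{c\in\mathcal I}c\ :\ h_j(s)\in\mathcal I\text{ for all }s\in B(p,r)\Big\}.$$
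These hubs are defined because $p\in B(s,r)\cap P_j$. Put $w(\mathcal I)=\sum_{c\in\mathcal I}w(c)$ and
$$X(\mathcal I)=\sum_{c\in\mathcal I}\frac{w(c)}L\cdot(\text{number of samples of }c\text{ that lie in }U(\mathcal I)).$$

Let $\mathcal I_j(S)$ be the family of idle cells of level $j$. Then $X_r(S)=\sum_jX(\mathcal I_j(S))$.

**Lemma A.2.** *For every nonempty $S$ and every level $j$,*
$$\{p\in P_j:\mathrm{dist}(p,S)>5r\}\ \subseteq\ U(\mathcal I_j(S))\ \subseteq\ \{p\in P_j:\mathrm{dist}(p,S)>r\}.$$

*Proof.* If some $s\in S$ lies in $B(p,r)$, then $h_j(s)$ is active, so $p\notin U(\mathcal I_j(S))$. This proves the second inclusion.

For the first, note that under either activation rule, an active cell contains a point within $r$ of $S$. All its points are then within $3r$ of $S$. Take $p\in P_j\setminus U(\mathcal I_j(S))$. Either the cell of $p$ is active, or $h_j(s)$ is active for some $s\in B(p,r)$. In the former case $\mathrm{dist}(p,S)\le3r$. In the latter,
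$$\mathrm{dist}(p,S)\le\mathrm{dist}(p,s)+\mathrm{dist}(s,x_j(s))+\mathrm{dist}(x_j(s),S)\le r+r+3r. \qquad ∎$$

The crude spanner ensures that every idle cell contributes to the cost.

**Lemma A.3.** *For every nonempty $S$, we have $\sum_jw(\mathcal I_j(S))\le A_S(r/\kappa)$.*

*Proof.* A point $p$ of an idle cell has $\mathrm{dist}_0(p,S)>r$, and therefore $\mathrm{dist}(p,S)>r/\kappa$. The cells are disjoint. ∎

### A.2 Accuracy for All Families

We take the union bound over families of cells instead of center sets. A family of $t$ cells is described by $t\log_2 n$ bits, while it holds $tL$ samples of nearly equal weight.

**Lemma A.4.** *With probability at least $1-\delta$, for every radius, every level $j$ and every family $\mathcal I$ of cells of level $j$,*
$$|X(\mathcal I)-w(U(\mathcal I))|\le\eta\,w(\mathcal I).$$

*Proof.* First ignore the conditioning in Lemma 6.2. Fix a family with $t\ge1$ cells. The set $U(\mathcal I)$ does not depend on the samples. So $X(\mathcal I)$ is a sum of $tL$ independent variables in $[0,2^{j+1}/L]$, and its mean is $w(U(\mathcal I))$. Since $w(\mathcal I)\ge t2^j$, Lemma 3.4(1) bounds the failure probability by
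$$2\exp\Big(-\frac{2(\eta t2^j)^2}{tL\,(2^{j+1}/L)^2}\Big)=2e^{-\eta^2tL/2}\le2\Big(\frac\delta{8nN}\Big)^t .$$
Each radius has at most $n$ cells, and hence at most $n^t$ families of size $t$. The total failure probability is at most
$$2N\sum_{t\ge1}\Big(\frac{\delta}{8N}\Big)^t\le\frac\delta2.$$
The conditioning at most doubles it. ∎

### A.3 Correctness of CostOracle

**Lemma A.5** (Accuracy part of Theorem 4.1). *On the event of Lemma A.4, every nonempty $S$ satisfies*
$$(1-\epsilon)(5(1+\epsilon))^{-z}\,\mathrm{cost}(P,S)\le F(S)\le(1+\epsilon)\,\mathrm{cost}(P,S).$$
*Hence Cost returns a $(5^z+O(\epsilon))$-estimate.*

*Proof.* Apply Lemma A.4 to each $\mathcal I_j(S)$ and sum over $j$. By Lemmas A.2 and A.3, every radius $r$ satisfies
$$A_S(5r)-\eta A_S(r/\kappa)\le X_r(S)\le A_S(r)+\eta A_S(r/\kappa).$$
Multiply the inequality for $r_i$ by $\gamma_i$ and sum. By Lemma 3.5, the error terms total at most
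$$\eta\kappa^z\,\mathrm{cost}(P,S)=\epsilon10^{-z}\,\mathrm{cost}(P,S).$$
By the same lemma, the main term on the right is at most $\mathrm{cost}(P,S)$, and the one on the left is at least $(5(1+\epsilon))^{-z}\,\mathrm{cost}(P,S)$. The claim follows because $5(1+\epsilon)\le10$. ∎

### A.4 Correctness of the Sparse Graph

Let $H$ contain the edges of $H_0$. For each radius $r$, add the following edges:

- $\{p,o(c)\}$, for each cell $c$ and each $p\in c$;
- $\{s,x_j(s)\}$, whenever $x_j(s)$ is defined;
- $\{q,s\}$, for each sample $q$ and each $s\in B(q,r)$.

Loops are omitted, and every edge gets its true length. So $\mathrm{dist}\le\mathrm{dist}_H\le\mathrm{dist}_0$, and the edges added for radius $r$ have length at most $r$. By Lemma 6.2, $H$ has $\widetilde O(n)$ edges.

**Lemma A.6.** *On the event of Lemma A.4, every nonempty $S$ satisfies*
$$\sum_pw(p)\,\mathrm{dist}_H(p,S)^z\le7^z(1+\epsilon)^{z+1}\,\mathrm{cost}(P,S).$$

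*Proof.* Fix $r$. Cells have diameter at most $2r$ in $H$, and an active cell has a point within $H$-distance $r$ of $S$. So all points of an active cell are within $H$-distance $3r$ of $S$.

Suppose an idle cell $c$ of level $j$ has a sample $q$ that is not exposed. Then $h_j(s)$ is active for some $s\in B(q,r)$. The edges $\{q,s\}$ and $\{s,x_j(s)\}$ give $\mathrm{dist}_H(q,S)\le5r$. So all of $c$ is within $H$-distance $7r$ of $S$.

Consequently, if a cell contains a point with $\mathrm{dist}_H(p,S)>7r$, then the cell is idle and all its samples are exposed. It contributes its full weight to $X_r(S)$. Hence
$$w(\{p:\mathrm{dist}_H(p,S)>7r\})\le X_r(S).$$
Lemma 3.5, applied to $\mathrm{dist}_H$ with $\lambda=7$, now bounds the cost in $H$ by $(7(1+\epsilon))^zF(S)$. Lemma A.5 finishes the proof. ∎

### A.5 Correctness of FastCostOracle

**Lemma A.7** (Accuracy part of Theorem 4.2). *For $1\le\beta\le2$ and any fixed nonempty $S$, Algorithm 2 returns a $(\beta^z+O(\epsilon))$-estimate with probability at least $1-\delta$.*

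*Proof.* We bound the failure probability by $\delta/2$ before the conditioning in Lemma 6.4.

*Upper bound.* In each copy, $\mathbb E[Y_r(S)]=A_S(r)$. So $\mathbb E[G(S)]\le\mathrm{cost}(P,S)$ by Lemma 3.5. By Markov's inequality, all $J$ copies exceed $(1+\epsilon)\,\mathrm{cost}(P,S)$ with probability at most $(1+\epsilon)^{-J}\le\delta/4$.

*Lower bound.* Fix a copy and a radius $r$, and put $A=A_S(\epsilon r)$. We claim that
$$Y_r(S)\ge A_S((\beta+\epsilon)r)-\eta A \tag{2}$$
except with probability $e^{-\eta^2L/2}$. This is trivial if $A=0$.

Otherwise keep only the terms of $Y_r(S)$ with $\mathrm{dist}(q,S)>(\beta+\epsilon)r$. Their total mean is $A_S((\beta+\epsilon)r)\le A$. For such a $q$, all of $B(q,\beta r)$ is farther than $\epsilon r$ from $S$, so $w(B(q,\beta r))\le A$. Each term is therefore either deterministic or bounded by $A/L$. Lemma 3.4(2), applied to the random terms, proves the claim.

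By the choice of $L$, inequality (2) holds for all copies and radii except with probability $\delta/4$. Lemma 3.5 then gives, in every copy,
$$G(S)\ge\Big(((\beta+\epsilon)(1+\epsilon))^{-z}-\eta\epsilon^{-z}\Big)\mathrm{cost}(P,S)\ge\frac{1-\epsilon}{((\beta+\epsilon)(1+\epsilon))^{z}}\,\mathrm{cost}(P,S).$$
After the final scaling, the two bounds give a $(\beta^z+O(\epsilon))$-estimate. ∎
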